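# Choosing the Buckets of the Frequency Distribution of a Stream in Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frequency distribution of a data stream groups the items by how often they occur, with bucket boundaries fixed at the powers of two. A V-optimal histogram chooses its boundaries to minimize the squared error, but its streaming algorithms group the items by name. We ask whether the V-optimal boundaries *between frequencies* can be found in small space.

Consider streams of polynomial length over $m$ items, where absent items count as having frequency zero. For two buckets, a randomized one-pass algorithm finds a $(1+\epsilon)$-optimal boundary on every stream using $\mathrm O(\epsilon^{-4}\log^5 m)$ bits, although approximating the optimal error needs $\Omega(m)$ bits. For three buckets, every approximation factor needs $\Omega(m)$ bits. One parameter explains both facts. Suppose that the number of items outside the largest optimal bucket is at most $\rho$ times the size of the smallest. Then, for any fixed accuracy and any fixed number of buckets greater than two, the space complexity is $\rho$ up to polylogarithmic factors. We also show that, in polylogarithmic space, polylogarithmically many buckets can always compete with the best three, but not with the best four.

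**Keywords:** Streaming algorithm, Frequency distribution, V-optimal histogram

## 1 Introduction

A network monitor often has to summarize its sources in a few classes, such as light and heavy senders. It cannot keep a counter for every address, and it does not know beforehand where one class ends and the next begins. The classes themselves have to be found from a small summary of the stream.

Much is known when the classes are prescribed. Yim, Yamauchi, Kijima and Yamashita [15] define the *frequency distribution* by the numbers of elements with frequency at least $1,2,4,\dots$, and estimate it under a condition on the stream. Chen, Indyk and Woodruff [6] give space-optimal additive estimates of the number of elements of each small frequency. Indyk and Woodruff [10] estimate the sizes of those geometric frequency classes that contribute to a frequency moment.

A *V-optimal histogram* adapts its buckets to the data. If the buckets are intervals of element names, a $(1+\epsilon)$-optimal histogram with $k$ buckets can be found in space polynomial in $k$, $\epsilon^{-1}$ and $\log m$ [7]. Yim et al. single out this contiguity as the feature separating histograms from their distribution. Histograms whose buckets are intervals of frequencies are called *serial* in the database literature, where they are optimized offline [11]. We know of no streaming algorithm for them with a multiplicative guarantee.

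Optimizing a serial histogram is the *$k$-means problem* on the list of frequencies. Streaming algorithms for clustering, such as [3], receive each point explicitly. Here an arrival only moves a point, whose position is unknown, by one. Clustering a uniform sample does apply. Huang, Jiang and Lou [9] obtain a $(1+\epsilon)$-approximation for $k$-median in this way, and Klochkov, Kroshnin and Zhivotovskiy [12] bound the excess $k$-means error in terms of the total variance. Both sample sizes grow at least linearly in $m/w$, where $w$ is the size of the smallest cluster. This ratio can be $m$ even for two clusters.

### Our Results

We ask whether the boundaries of the frequency distribution can be chosen V-optimally in small space. Let $\mathrm{OPT}_k$ be the least squared error of a serial histogram with $k$ buckets, measured over all $m$ elements. The *imbalance* of a histogram is the number of elements outside its largest bucket, divided by the size of its smallest bucket.

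On streams of polynomial length, our main algorithm makes one pass and uses $\mathrm O(k\rho\epsilon^{-4}\log^5m)$ bits. With high probability its $k$ buckets are within a factor $1+\epsilon$ of every $k$-bucket histogram of imbalance at most $\rho$. Compared with sampling, the largest bucket costs nothing. Every two-bucket histogram has imbalance at most one, so the guarantee for $k=2$ is unconditional. For fixed $k\ge3$ we prove that the linear dependence on $\rho$ is necessary.

Table 1 gives the number of buckets at which each of three tasks becomes hard. The upper bounds achieve the factor $1+\epsilon$ for fixed $\epsilon$. The lower bounds hold for fixed $k$ and every finite factor.

*Table 1: Space complexity on worst-case streams.*

| Task | One pass, polylogarithmic space | Bits needed with $p$ passes |
|---|---|---|
| Estimate $\mathrm{OPT}_k$ | $k=1$ (by [1]) | $k\ge2$: $\Omega(m/p)$ |
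| Find $k$ buckets competing with the best $k$ | $k\le2$ | $k\ge3$: $\Omega(m/p)$ |
| Find $b=\mathrm{polylog}\,m$ buckets competing with the best $k$ | $k\le3$ | $k\ge4$: $\Omega(m/(pb^2))-\mathrm O(\log m)$ |

**Organization** Section 2 states the problem and the idea of the algorithms. Section 3 gives the algorithms and Section 4 the lower bounds. The proofs are in Appendix A.

## 2 Preliminary

### 2.1 Problem Definition

A stream is a sequence $S=e_1,\dots,e_N$ of elements of $[m]=\{1,\dots,m\}$, where $m\ge3$ and $N\le m^{\mathrm O(1)}$. Let $n_e$ be the frequency of $e$, possibly zero. For nonempty $Q\subseteq[m]$, let $h_Q$ be the mean frequency in $Q$ and let $V_Q=\sum_{e\in Q}(n_e-h_Q)^2$. For every real $c$,

$$\sum_{e\in Q}(n_e-c)^2=V_Q+|Q|(c-h_Q)^2.\tag{1}$$

A partition $P$ of $[m]$ has error $\mathrm{err}(P)=\sum_{Q\in P}V_Q$. We write $w(P)$ for the size of its smallest part. Its imbalance is $(m-\max_{Q\in P}|Q|)/w(P)$.

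A *serial histogram with $b$ buckets* is specified by at most $b-1$ real boundaries. They cut the line into intervals of the form $[\tau,\tau')$, and two elements share a bucket when their frequencies share an interval. Empty buckets are ignored. Our task is to output the boundaries. Counting the elements between given boundaries is the separate problem of [6, 15].

For example, let the frequencies be $8,15,8,15,8,15$. The powers of two leave all six elements in one bucket, with error $73.5$. The single boundary $12$ has error zero, whereas intervals of names need six buckets to reach error zero.

For a nonempty finite set $R$ of *representatives*, let

$$\mathrm{cost}(R)=\sum_{e\in[m]}\mathrm{dist}(n_e,R)^2.$$

The midpoints between consecutive representatives define a serial histogram of error at most $\mathrm{cost}(R)$. Hence $\mathrm{OPT}_k$ is also the least error of an arbitrary partition into at most $k$ parts.

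Finally, for an integer $q\ge0$, let

$$T(q)=\min_{c\in\mathbb R}\ \min_{|X|\le q}\ \sum_{e\notin X}(n_e-c)^2$$

be the one-bucket error after discarding $q$ elements. It is nonincreasing, and $T(0)=\mathrm{OPT}_1$. If $P$ has imbalance at most an integer $\rho$, then discarding everything outside its largest part gives

$$T(\rho\,w(P))\le\mathrm{err}(P).\tag{2}$$

### 2.2 An Idea of Algorithm

As in [10], we sample the element names at the rates $1,\frac12,\frac14,\dots$ and keep a linear sketch of each sample. After the pass, we subtract an approximate median frequency inside every sketch. A bucket containing most of the elements then contributes only its variance as noise. If the smallest bucket has $w$ elements, a rate somewhat above $1/w$ meets every bucket and leaves only about $\rho$ other elements to recover.

We need the recovery procedure to report a bound on its own error. The following lemma is a standard combination of [1] and [4]. Here $y_{-B}$ denotes $y$ with its $B$ entries of largest absolute value set to zero.

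**Lemma 2.1.** *Let $y\in\mathbb Z^m$ have polynomially bounded entries. From a random linear sketch of $\mathrm O(B\log^2m)$ bits, one can compute a vector $\hat y\in\mathbb Z^m$ with at most $2B$ nonzero entries and a number $\Delta$ such that, with probability at least $1-m^{-3}$,*

$$\|\hat y-y\|_\infty\le\Delta,\qquad B\Delta^2\le360\,\|y_{-B}\|_2^2.$$

The difficulty is that $w$ is unknown. Low rates miss small buckets, and at high rates the noise can far exceed the optimal error. Nor can we compute one solution per rate and estimate their costs, because costs cannot be approximated in small space.

We therefore compare *trimmed* costs, which ignore the elements farthest from the representatives. We move from low rates to high rates, trimming less at each step, and replace the current solution only if the improvement exceeds the reported noise. This rule is similar in spirit to Lepskii's method [13].

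Once the correct rate has been passed, the current solution has a representative near every optimal one. Proximity statements of this kind are also used in [9]. In our setting, proximity shows that the elements still ignored cost hardly more than they do in the optimum, even though their cost is never measured accurately.

## 3 Algorithms

The parameters are integers $1\le k,\rho\le m$ and an accuracy $1/m\le\epsilon\le1$. Put

$$\eta=\epsilon/100,\qquad\lambda=1-\eta,\qquad\theta=\eta/k,\qquad L=\lceil\log_2m\rceil,$$

$$\kappa=(2k+8)\lceil\log_2(m+1)\rceil,\qquad K=\lceil8\kappa/\eta^2\rceil,\qquad B=\lceil10^5(L+1)K\rho/\eta^2\rceil.$$

Let $z_0=0$ and $z_\ell=K2^\ell$ for $1\le\ell\le L+1$. Note that $z_{L+1}>m$.

### 3.1 Simple Algorithm

Algorithm 1 collects a short list of estimated frequencies, called *anchors*. Around each anchor it lays out a subdivided copy of the dyadic boundaries.

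**Algorithm 1** Simple Algorithm

1. Choose a $\kappa$-wise independent uniform hash function $f:[m]\to\{0,\dots,2^L-1\}$. For $0\le\ell\le L$, let $U_\ell=\{e:2^\ell\text{ divides }f(e)\}$.
2. During the pass, maintain for each $\ell$ the sketch of Lemma 2.1 for the frequency vector restricted to $U_\ell$. Also count exactly the frequencies of an odd number $\Theta(\log m)$ of independent uniform elements of $[m]$. Let $\mu$ be their median.
3. By linearity, turn the $\ell$-th sketch into a sketch of the vector $y^{(\ell)}$ that equals $n_e-\mu$ on $U_\ell$ and zero elsewhere. Recover $\hat y^{(\ell)}$ and $\Delta_\ell$.
4. For $e\in U_\ell$, let $\hat n_{e,\ell}$ be the point of $[0,N]$ nearest to $\mu+\hat y_e^{(\ell)}$. Let the anchor set $A$ consist of $\mu$ and all the integers $\hat n_{e,\ell}$.
5. Return the following boundaries, where $i$ and $j$ are integers:

$$G=\{a+i2^j:\ a\in A,\ |i|\le\lceil2/\theta\rceil,\ \lfloor\log_2(\theta/m)\rfloor\le j\le\lceil\log_2N\rceil\}.$$

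**Theorem 3.1.** *Run Algorithm 1 with $k=3$ and $\rho=2$. It uses $\mathrm O(\epsilon^{-4}\log^5m)$ bits and outputs $\mathrm O(\epsilon^{-5}\log^4m)$ boundaries. For every stream, with probability at least $1-1/m$, the resulting histogram has error at most $(1+\epsilon)\mathrm{OPT}_3$.*

The algorithm need not locate the smallest of the three buckets. The boundaries around the other two isolate it.

### 3.2 Main Algorithm

Algorithm 2 selects at most $k$ representatives from $G$. For $z_\ell\le u<z_{\ell+1}$, let $\hat d_R(u)$ be the $(\lfloor u/2^\ell\rfloor+1)$-th largest of the numbers $\mathrm{dist}(\hat n_{e,\ell},R)$ with $e\in U_\ell$. Let it be zero if there are too few such numbers, or if $u\ge z_{L+1}$. Define

$$\hat\phi_\ell(R)=\Big(\int_{z_\ell}^\infty\hat d_R(u)^2\,du\Big)^{1/2},\qquad E_\ell=\Big(\sum_{i=\ell}^Lz_{i+1}\Delta_i^2\Big)^{1/2}.$$

The integral is a finite sum. It estimates the cost of $R$ without its $z_\ell$ worst elements.

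**Algorithm 2** Main Algorithm

1. Run Algorithm 1 and set $R\leftarrow\{\mu\}$.
2. For $\ell=L,L-1,\dots,0$:
   - Find a set $R'\subseteq G$ with $1\le|R'|\le k$ that minimizes $\hat\phi_\ell(R')$.
   - If $\hat\phi_\ell(R')<\hat\phi_\ell(R)-2E_\ell$, set $R\leftarrow R'$.
3. Return $R$ and the midpoints between its consecutive members.

**Theorem 3.2.** *Algorithm 2 makes one pass and uses $\mathrm O(k\rho\epsilon^{-4}\log^5m)$ bits. For every stream, with probability at least $1-1/m$, its output satisfies*

$$\mathrm{cost}(R)\le\Big(1+\frac\epsilon2\Big)\mathrm{err}(P)+\frac{\epsilon}{2\rho}\,T(\rho\,w(P))\tag{3}$$

*simultaneously for all partitions $P$ of $[m]$ into at most $k$ parts.*

**Corollary 3.3.** *With probability at least $1-1/m$, the histogram returned by Algorithm 2 has the following properties.*

1. *Its error is at most $(1+\epsilon)\mathrm{err}(P)$ for every $k$-bucket histogram $P$ of imbalance at most $\rho$.*
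2. *If $k=2$ and $\rho=1$, its error is at most $(1+\epsilon)\mathrm{OPT}_2$.*
3. *Its error is at most $(1+\epsilon)\mathrm{OPT}_k+(\epsilon/\rho)\mathrm{OPT}_1$.*

We now account for the space. Since $B=\mathrm O(k\rho\epsilon^{-4}\log^2m)$, the $L+1$ sketches take $\mathrm O(k\rho\epsilon^{-4}\log^5m)$ bits, which dominates the hash seeds and exact counters. At each level, all but at most $2B$ of the values $\hat n_{e,\ell}$ equal $\mu$. We store the exceptions and $|U_\ell|$. Thus $|A|=\mathrm O(BL)$ and $|G|=\mathrm O(k^2\rho\epsilon^{-5}\log^4m)$. The set $G$ is enumerated from $A$ and is not stored.

The work after the pass fits in the same space. With exhaustive search it takes $m^{\mathrm O(1)}+|G|^{k+\mathrm O(1)}$ time.

## 4 Lower Bounds

**Theorem 4.1.** *Fix $k$ and let $m$ be sufficiently large. Consider randomized algorithms that make $p$ passes, use $s\ge1$ bits, and succeed with probability at least $2/3$. The following hold even on streams of length $\mathrm O(m)$.*

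1. *If $k\ge2$, deciding whether $\mathrm{OPT}_k=0$ requires $s=\Omega(m/p)$.*
2. *Let $k\ge3$ and $2k\le\rho\le m$. Suppose that some $k$-bucket histogram is promised to have error zero and imbalance at most $\rho$. Finding a $k$-bucket histogram of error less than $1/2$ requires $s=\Omega(\rho/p)$. The hard streams have $\mathrm{OPT}_1=\mathrm O(\rho)$.*
3. *Let $k\ge4$ and $k\le b\le\sqrt m$. Under the promise $\mathrm{OPT}_k=0$, finding a $b$-bucket histogram of error zero requires $s+\log m=\Omega(m/(pb^2))$.*

For fixed $k\ge3$ and fixed $\epsilon$, part 2 matches Corollary 3.3(1) up to a polylogarithmic factor. It also matches Corollary 3.3(3) when $\epsilon$ is a sufficiently small constant. Part 1 is essentially the reduction of [5, Theorem 3.1], and is included for the contrast with Corollary 3.3(2).

## 5 Conclusions

For a fixed number of buckets and fixed accuracy, the space needed to choose V-optimal frequency boundaries is governed by their imbalance. Two buckets can therefore always be found in polylogarithmic space, while three cannot. We have not optimized the powers of $\epsilon^{-1}$ and $\log m$. It remains open whether the factor $k$ in the space bound is needed, and whether the final search can be made polynomial in $k$.

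## A Supplemental Proofs

### A.1 Proof of Lemma 2.1

We use two independent linear sketches, each with failure probability at most $m^{-3}/2$. Put $\sigma=\|y_{-B}\|_2/\sqrt B$.

- CountSketch [4] uses $\mathrm O(B\log^2m)$ bits and gives access to an integer vector $y'$ with $\|y'-y\|_\infty\le\sigma$.
- The sketch of [1] uses $\mathrm O(\log^2m)$ bits. For a fixed integer vector $x$ with polynomially bounded entries, it returns $Z$ with $\|x\|_2\le Z\le2\|x\|_2$.

Let $I$ and $J$ index the $\min(B,m)$ entries of largest absolute value in $y'$ and $y$, respectively. Let $y''$ equal $y'$ on $I$ and zero elsewhere. Pair each $e\in J\setminus I$ with a distinct $e'\in I\setminus J$. Then $|y_e|\le|y_{e'}|+2\sigma$, so the norm of $y$ outside $I$ is at most $3\sigma\sqrt B$. Since $y''$ has at most $B$ nonzero entries,

$$B\sigma^2\le\|y-y''\|_2^2\le10B\sigma^2.$$

Apply the second sketch to $y-y''$ by linearity, and put $\bar\sigma=Z/\sqrt B$. Then $\sigma\le\bar\sigma\le\sqrt{40}\,\sigma$. Obtain $\hat y$ from $y'$ by erasing the entries of absolute value at most $2\bar\sigma$, and set $\Delta=3\bar\sigma$. Both inequalities of the lemma follow.

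Every surviving entry has $|y_e|>\sigma$, and there are at most $2B$ such entries. If more survive, a sketch has failed and we return the zero vector. □

### A.2 Proof of Theorem 3.1

We first prove three lemmas, for general $k$ and $\rho$. For $u\ge0$ define

$$d_R(u)=\min\{t\ge0:\ |\{e\in[m]:\mathrm{dist}(n_e,R)>t\}|\le u\},$$

$$d_{R,\ell}(u)=\min\{t\ge0:\ 2^\ell\,|\{e\in U_\ell:\mathrm{dist}(n_e,R)>t\}|\le u\}.$$

Thus $d_R(u)$ is the $(\lfloor u\rfloor+1)$-th largest distance to $R$, it vanishes for $u\ge m$, and $\mathrm{cost}(R)=\int_0^\infty d_R^2$.

Let $\mathcal F$ be the family of sets $\{e:n_e\in J\}$, where $J$ is a union of at most $k+1$ intervals. It has at most $(m+1)^{2k+2}$ members. Consider the following events.

- **(E1)** For all $X\in\mathcal F$ and $0\le\ell\le L$, we have $\big|\,2^\ell|X\cap U_\ell|-|X|\,\big|\le\eta\max(|X|,z_\ell)$.
- **(E2)** At least $m/4$ elements have $n_e\le\mu$, and at least $m/4$ have $n_e\ge\mu$.
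- **(E3)** All $L+1$ applications of Lemma 2.1 succeed.

Bellare and Rompel [2, Lemma 2.3] prove that, for even $\kappa\ge4$, a sum $Y$ of $\kappa$-wise independent $[0,1]$-valued variables with $\mathrm E[Y]=\nu$ satisfies

$$\Pr[|Y-\nu|\ge\alpha]\le8\big((\kappa\nu+\kappa^2)/\alpha^2\big)^{\kappa/2}.$$

For $\ell\ge1$, take $Y=|X\cap U_\ell|$ and $\alpha=\eta\max(\nu,K)$. The bound is then at most $8\cdot2^{-\kappa}$. Level $0$ is exact. By a union bound, (E1) fails with probability at most $1/(4m)$.

A Chernoff bound gives the same failure probability for (E2). The sketches are independent of $f$ and $\mu$, so (E3) fails with probability at most $(L+1)m^{-3}\le1/(2m)$. All three events therefore hold with probability at least $1-1/m$. We assume them throughout A.2 and A.3, and use no further randomness.

**Lemma A.1.** *If $1\le|R|\le k$ and $u\ge z_\ell$, then $d_R(u/\lambda)\le d_{R,\ell}(u)\le d_R(\lambda u)$.*

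*Proof.* The set $X_t=\{e:\mathrm{dist}(n_e,R)>t\}$ belongs to $\mathcal F$. If $t=d_R(\lambda u)$, then $|X_t|\le\lambda u$, and (E1) gives $2^\ell|X_t\cap U_\ell|\le\lambda u+\eta u=u$. If $0\le t<d_R(u/\lambda)$, then $|X_t|>u/\lambda\ge z_\ell$, and (E1) gives $2^\ell|X_t\cap U_\ell|\ge\lambda|X_t|>u$. □

**Lemma A.2.** *If $v$ is a positive integer, $\ell\le L$ and $z_{\ell+1}>\eta^2v$, then $E_\ell^2\le\eta^2T(\rho v)/\rho$.*

*Proof.* We first show that, for every integer $q\ge0$,

$$\int_{8q}^\infty d_{\{\mu\}}^2\le18\,T(q).\tag{4}$$

The left side is zero if $8q\ge m$. Otherwise let $c$ and $X$ attain $T(q)$. By (E2), at least $m/4$ elements satisfy $|n_e-c|\ge|\mu-c|$, and at least $m/8$ of them lie outside $X$. Hence $m(\mu-c)^2\le8T(q)$, and

$$\sum_{e\notin X}(n_e-\mu)^2\le2T(q)+2m(\mu-c)^2\le18\,T(q).$$

This proves (4).

Now let $\ell\le i\le L$. We have $B2^i\ge z_i$ and $\lambda B2^i\ge\lambda B\eta^2v/(2K)\ge8\rho v$. By Lemma A.1 and (4),

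$$2^i\|y^{(i)}_{-B}\|_2^2=\int_{B2^i}^\infty d_{\{\mu\},i}^2\le\frac1\lambda\int_{\lambda B2^i}^\infty d_{\{\mu\}}^2\le19\,T(\rho v).$$

Therefore

$$z_{i+1}\Delta_i^2\le\frac{2K\cdot360\cdot19}{B}\,T(\rho v)\le\frac{\eta^2T(\rho v)}{(L+1)\rho}.$$

Summing over $i$ proves the lemma. □

**Lemma A.3.** *Every nonempty $Q\subseteq[m]$ has an anchor $a_Q\in A$ with*

$$|Q|(a_Q-h_Q)^2\le4V_Q+4\eta^2T(\rho|Q|)/\rho.$$

*Proof.* Put $v=|Q|$ and $t=\sqrt{2V_Q/v}$. By Markov's inequality, the set $X=\{e:|n_e-h_Q|\le t\}\in\mathcal F$ has at least $v/2$ elements. Choose $\ell$ with $z_\ell\le v/2<z_{\ell+1}$. By (E1) there is an element $e\in X\cap U_\ell$. The anchor $a_Q=\hat n_{e,\ell}$ is within $t+\Delta_\ell$ of $h_Q$, so

$$v(a_Q-h_Q)^2\le2vt^2+2v\Delta_\ell^2\le4V_Q+4E_\ell^2.$$

Now apply Lemma A.2. □

We also record a property of the grid. If $a\in A$ and $1/m\le|x-a|\le N$, then

$$x\in[g,g')\quad\text{for some }g,g'\in G\text{ with }g'-g\le\theta|x-a|.\tag{5}$$

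Indeed, choose $j$ with $2^j\le\theta|x-a|<2^{j+1}$ and let $i=\lfloor(x-a)/2^j\rfloor$. Both $|i|$ and $|i+1|$ are at most $\lceil2/\theta\rceil$, so we may take $g=a+i2^j$ and $g'=g+2^j$. Note also that $a,a+1\in G$.

*Proof of Theorem 3.1.* Splitting a part does not increase the error. We may thus take a partition of error $\mathrm{OPT}_3$ with three nonempty parts, ordered so that $|Q_1|\ge|Q_2|\ge|Q_3|$. For $i=1,2$, discarding $Q_2\cup Q_3$ shows that $T(2|Q_i|)\le\mathrm{OPT}_3$. By (1) and Lemma A.3,

$$\sum_{i=1,2}\ \sum_{e\in Q_i}(n_e-a_{Q_i})^2\le6\,\mathrm{OPT}_3.$$

For each output bucket $X$, let $c_X$ be the point of $[\min_{e\in X}n_e,\max_{e\in X}n_e]$ nearest to $h_{Q_3}$.

- If $e\in X\cap Q_3$, then $|n_e-c_X|\le|n_e-h_{Q_3}|$.
- If $e\in X\cap Q_i$ with $i\le2$, then $|n_e-c_X|\le\theta|n_e-a_{Q_i}|$. For $n_e\ne a_{Q_i}$ this follows from (5). Otherwise $n_e$ and $n_e+1$ are both boundaries, so $c_X=n_e$.

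The error of the output is therefore at most $V_{Q_3}+6\theta^2\mathrm{OPT}_3\le(1+\epsilon)\mathrm{OPT}_3$. The space and the size of $G$ were bounded in Section 3.2. □

### A.3 Proof of Theorem 3.2 and Corollary 3.3

Fix $P$, and write

$$w=w(P),\qquad V=\mathrm{err}(P),\qquad W=V+T(\rho w)/\rho.$$

The numerical estimates below use $\eta\le0.01$.

We first move the means of $P$ onto the grid. For $Q\in P$, the anchor $a_Q$ is an integer and $h_Q$ has denominator at most $m$, and both lie in $[0,N]$. So either $h_Q=a_Q$ or (5) applies. In both cases some $g_Q\in G$ satisfies $|g_Q-h_Q|\le\theta|a_Q-h_Q|$. Put $H=\{g_Q:Q\in P\}$. By (1), Lemma A.3 and the monotonicity of $T$,

$$\mathrm{cost}(H)\le\sum_{Q\in P}\sum_{e\in Q}(n_e-g_Q)^2\le V+\theta^2\big(4V+4k\eta^2T(\rho w)/\rho\big)\le V+4\eta^2W.\tag{6}$$

Next we separate the sampling error from the sketching error. Let $\tilde d_R(u)=d_{R,\ell}(u)$ for $z_\ell\le u<z_{\ell+1}$, and let $\tilde d_R(u)=0$ for $u\ge z_{L+1}$. Put $\phi_\ell(R)=(\int_{z_\ell}^\infty\tilde d_R^2)^{1/2}$. For $|R|\le k$, Lemma A.1 gives

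$$\lambda\int_{z_\ell/\lambda}^\infty d_R^2\ \le\ \phi_\ell(R)^2\ \le\ \mathrm{cost}(R)/\lambda.\tag{7}$$

In particular, for every $\ell$,

$$\phi_\ell(H)^2\le V+2\eta W\le1.02\,W.\tag{8}$$

Changing each of several numbers by at most $\Delta_i$ changes each order statistic by at most $\Delta_i$. Hence $|\hat d_R-\tilde d_R|\le\Delta_i$ on $[z_i,z_{i+1})$. By the triangle inequality in $L^2$, we get $|\hat\phi_\ell(R)-\phi_\ell(R)|\le E_\ell$ for every $R$.

Let $R_\ell$ be the solution held after round $\ell$, with $R_{L+1}=\{\mu\}$. The replacement rule now implies

$$\phi_\ell(R_\ell)\le\phi_\ell(H)+4E_\ell,\tag{9}$$

$$\phi_\ell(R_\ell)\le\phi_\ell(R_{\ell+1}).\tag{10}$$

Choose $\ell^*$ with $z_{\ell^*}\le\eta^2w<z_{\ell^*+1}$, and put $\delta=3\sqrt{W/w}$.

**Lemma A.4.** *Let $\ell\le\ell^*$ and $1\le|R|\le k$. If $\phi_\ell(R)^2\le1.2\,W$, then $\tilde d_R(u)\le\tilde d_H(u)+\delta$ for all $u\ge0$.*

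*Proof.* Since $z_\ell/\lambda\le w/2$, inequality (7) gives $\int_{w/2}^\infty d_R^2\le1.22\,W$. This integral equals $\sum_e\omega_e\,\mathrm{dist}(n_e,R)^2$ for weights $\omega_e\in[0,1]$ with $\sum_e(1-\omega_e)=w/2$. Every part $Q\in P$ thus has total weight at least $w/2$. Multiply

$$\mathrm{dist}(g_Q,R)^2\le2(n_e-g_Q)^2+2\,\mathrm{dist}(n_e,R)^2$$

by $\omega_e$ and sum over $e\in Q$. Together with (6), this yields $\frac w2\mathrm{dist}(g_Q,R)^2\le4.5\,W$.

Every point of $H$ is therefore within $\delta$ of $R$. Hence $\mathrm{dist}(x,R)\le\mathrm{dist}(x,H)+\delta$ for all real $x$, and the same inequality holds between the order statistics of each sample. □

*Proof of Theorem 3.2.* We prove by downward induction on $\ell\le\ell^*$ that

$$\phi_\ell(R_\ell)^2\le\phi_\ell(H)^2+9\eta W+\int_{z_\ell}^{z_{\ell^*}}(2\delta\tilde d_H+\delta^2).\tag{11}$$

By Cauchy–Schwarz and (8), the last integral is at most $2\delta\sqrt{z_{\ell^*}}\,\phi_0(H)+\delta^2z_{\ell^*}\le7\eta W$. So whenever (11) holds,

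$$\phi_\ell(R_\ell)^2\le V+18\eta W\le1.2\,W.\tag{12}$$

For $\ell=\ell^*$, Lemma A.2 gives $E_\ell\le\eta\sqrt W$. Squaring (9) and using (8) proves (11).

Suppose that (11) holds for $\ell+1\le\ell^*$. By (12), Lemma A.4 applies to $R_{\ell+1}$. With (10) we obtain

$$\phi_\ell(R_\ell)^2\le\phi_{\ell+1}(R_{\ell+1})^2+\int_{z_\ell}^{z_{\ell+1}}\tilde d_{R_{\ell+1}}^{\,2}\le\phi_{\ell+1}(R_{\ell+1})^2+\int_{z_\ell}^{z_{\ell+1}}(\tilde d_H+\delta)^2.$$

Substituting the induction hypothesis gives (11) for $\ell$. This step needs no bound on $E_\ell$.

Finally, (7) and (12) at $\ell=0$ give

$$\mathrm{cost}(R_0)\le(V+18\eta W)/\lambda\le V+20\eta W\le V+\tfrac\epsilon2W,$$

which is (3). The events (E1)–(E3) do not depend on $P$, so the bound holds for all $P$ at once. □

*Proof of Corollary 3.3.* The error of the output is at most $\mathrm{cost}(R)$. Part 1 follows from (2) and (3). Part 2 follows because a partition into at most two parts has imbalance at most one. For part 3, apply (3) to an optimal partition and use $T(\rho w)\le T(0)=\mathrm{OPT}_1$. □

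### A.4 Proof of Theorem 4.1

In the *unique disjointness* problem, $t$ players hold subsets of $[n]$. Either the sets are pairwise disjoint, or they have exactly one common element and are otherwise pairwise disjoint. Distinguishing the two cases with error at most $1/3$ requires $\Omega(n/t)$ bits of communication on a shared blackboard, even with public coins. See [14] for $t=2$ and [8] in general.

The players simulate a streaming algorithm by passing on its memory. With two players, we write $x,y\in\{0,1\}^n$ for the indicator vectors of their sets. Note that a bucket containing two different frequencies has error at least $1/2$.

**Part 1.** Let $n=m-k$, and give $e\le n$ the frequency $x_e+y_e$. Give the other $k$ elements the $k$ frequencies in $\{0,\dots,k\}\setminus\{2\}$. Then $\mathrm{OPT}_k=0$ exactly when the sets are disjoint. Hence $ps=\Omega(m)$.

**Part 2.** Let $n=\lfloor\rho/2\rfloor$. For a set $D\subseteq[n]$ known to both players, they generate the frequencies

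$$n_e=\begin{cases}1+x_e+y_e&(e\in D),\\(1-x_e)+(1-y_e)&(e\in[n]\setminus D).\end{cases}$$

Another $k-2$ elements get the frequencies in $\{2,\dots,k\}\setminus\{3\}$. All remaining elements, of which there is at least one, get frequency $1$.

Suppose that the sets have a common element $e^*$. Its frequency is $3$ if $e^*\in D$ and $0$ otherwise. Every other element of $[n]$ has frequency $1$ or $2$. Exactly $k$ frequencies occur, and at most $n+k-2\le\rho$ elements have a frequency other than $1$. So the promise holds, and $\mathrm{OPT}_1\le\sum_e(n_e-1)^2=\mathrm O(\rho)$.

A correct output must use all $k-1$ boundaries to separate consecutive occurring frequencies. It therefore has a boundary in $(0,1]$ if and only if $e^*\notin D$.

Let $c_0n$ be the communication lower bound for two players, and fix a constant $r$ with $2^{-r}\le c_0/2$. For each of the $r$ lowest binary digits, let $D$ consist of the elements whose digit is $1$, and take the majority answer of a constant number of runs. If $e^*$ exists, the players learn $e^*\bmod 2^r$ with probability at least $2/3$, using $\mathrm O(ps)$ bits.

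The first player then sends the at most $\lceil n/2^r\rceil$ bits of $x$ in this residue class, and the second checks them for a common element. On disjoint inputs this check is correct whatever the runs returned. Thus $\mathrm O(ps)+c_0n/2\ge c_0n$, and $s=\Omega(\rho/p)$.

**Part 3.** We may assume that the algorithm never outputs more than $b-1$ boundaries. Let $n=\lfloor m/5\rfloor$, and fix disjoint sets $M_1,M_2\subseteq[m]$ of size $2n$.

Let $\mathcal D$ be the following distribution on streams. First comes a uniformly random sequence of $n$ distinct elements of $M_1$, and then an independent such sequence from $M_2$. A fixed suffix gives $k-4$ further elements the consecutive frequencies starting at $3b+3$.

The $3b$ intervals $(t-1,t]$ with $3\le t\le3b+2$ are disjoint. So we can fix one such $t$ for which, on $\mathcal D$, the algorithm outputs a boundary in $(t-1,t]$ with probability at most $1/3$.

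Given sets $X_1,\dots,X_t\subseteq[n]$, the players use public coins to choose independent uniform bijections $\pi_i:[2n]\to M_i$ for $i=1,2$. They build the following stream, passing a count of the insertions along with the memory.

- Players $1,\dots,t$ in turn insert $\pi_1(e)$ for the elements $e$ of their sets, in increasing order of $e$. If there were fewer than $n$ insertions, the last of them adds $\pi_1(n+1),\pi_1(n+2),\dots$ until there are $n$.
- Players $1,\dots,t-1$ do the same with $\pi_2$. The fixed suffix follows.

If the sets are pairwise disjoint, each bijection is applied to a fixed sequence of $n$ distinct numbers. The stream then has distribution $\mathcal D$, so a boundary falls in $(t-1,t]$ with probability at most $1/3$.

If they have a common element, all frequencies outside the suffix lie in $\{0,1,t-1,t\}$, and both $t-1$ and $t$ occur. Then $\mathrm{OPT}_k=0$, and a boundary falls in $(t-1,t]$ with probability at least $2/3$.

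This protocol solves unique disjointness with $\mathrm O(pt(s+\log m))$ bits. Since $t=\mathrm O(b)$, we conclude that $s+\log m=\Omega(m/(pb^2))$. □
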